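\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\I}{{\bf I}}
\newcommand{\Var}{{\bf Var}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{\bf p}{\to}}
\begin{document}
\title{Limit processes for partial sums of regression residuals with Markov-modulated noise: heavy-tailed regressors and growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the empirical bridge of least squares residuals under Markov-modulated noise. For regression against order statistics and their concomitants, we prove weak convergence to an explicit Gaussian process with no moment assumption on the regressors. The model may contain any number of additional independent covariates, provided that the number of residual degrees of freedom tends to infinity. For arbitrary designs of growing dimension, a finite variance of the noise is not enough, and we find the necessary and sufficient condition on its tails.
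\end{abstract}

\section{Introduction and main results}

Cumulative sums of residuals have been used to check regression models since Brown et al. (1975). For least squares residuals and nonrandom regressors, the limit processes were found by MacNeill (1978) and, under weaker assumptions, by Bischoff (1998). Stute (1997) treated independent observations ordered by a random regressor. Kovalevskii and Shatalin (2014, 2016) proved weak convergence of the empirical bridge for a simple regression against order statistics with Markov-modulated noise. For i.i.d. noise, Kovalevskii (2020) extended their theorem to several regressors, and Chebunin and Kovalevskii (2021) to several orderings. In these theorems the number of regressors is fixed and the regressors are square integrable. Among recent related papers, Hu et al. (2026) study a different residual process with $p$ parameters, $p^3\log n=o(n)$, and Peterlin (2026) obtains Gaussian limits for projected residual processes in mixed models when the covariance kernels converge.

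We remove both the moment assumption and the fixed dimension from the theorem of Kovalevskii and Shatalin, keeping their assumptions on the noise. We then determine exactly for which noise the theorem extends to arbitrary designs. As in their paper, the model has an intercept and the noise is independent of the regressors.

The model is built from three mutually independent families:

1) independent random variables $\{\eps_i^v,\ i\geq1,\ 1\leq v\leq M\}$, where the law of $\eps_i^v$ depends on $v$ only and has mean zero and variance $\sigma_v^2<\infty$;

2) an irreducible aperiodic Markov chain $V=\{V_i\}_{i\geq1}$ on $\{1,\dots,M\}$, with any initial law and with stationary law $\{\pi_v\}$, such that $\sigma^2=\sum_v\pi_v\sigma_v^2>0$;

3) random matrices $X_n$, $n\geq1$, with rows $X_{n1},\dots,X_{nn}$ and any number of columns, the first of which consists of ones.

Put $\eps_i=\eps_i^{V_i}$ and $\eps=(\eps_1,\dots,\eps_n)^T$. We observe
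\[
Y_{ni}=X_{ni}\theta_n+\eps_i,\quad i=1,\dots,n.
\]
Let $H_n$ be the orthogonal projection onto the column space of $X_n$, let $Q_n=I-H_n$, and let $r_n$ be the rank of $Q_n$. The vector of {\it regression residuals} is $Q_n\eps$. Denote the sum of its first $k$ coordinates by $\widehat\Delta_k$. Because of the intercept, $\widehat\Delta_n=0$.

The {\it random polygon} $Z_n$ and the {\it empirical bridge} $\widehat Z_n$ are the piecewise linear functions with nodes
\[
\Big(\frac kn,\frac{\widehat\Delta_k}{\sigma\sqrt n}\Big)\quad\mbox{and}\quad
\Big(\frac kn,\frac{\widehat\Delta_k}{|Q_n\eps|}\Big),\qquad k=0,\dots,n,
\]
respectively, where $|\cdot|$ is the Euclidean norm and $0/0=0$. Weak convergence and tightness refer to $C[0,1]$ with the uniform norm $\|\cdot\|$.

Our first result concerns {\it regression against induced order statistics}. Let $(\tau_j,\xi_j)$, $j\geq1$, be independent copies of a pair $(\tau,\xi)$, where $\tau$ is uniform on $[0,1]$ and $\xi$ is an arbitrary random row vector in ${\bf R}^d$. Let $W_{n1},\dots,W_{nn}$ be arbitrary nonrandom row vectors in ${\bf R}^{q_n}$, $q_n\geq0$. The matrix $X_n$ consists of the rows
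\begin{equation}\label{rows}
(1,\xi_j,W_{nj}),\quad j=1,\dots,n,\quad\mbox{arranged in increasing order of }\tau_j.
\end{equation}
Let ${\cal L}$ be the linear space of those random variables $\alpha+\xi\theta$, $\alpha\in{\bf R}$, $\theta\in{\bf R}^d$, which are square integrable. Choose an orthonormal basis $\{\varphi_l\}$ of ${\cal L}$ and put $L_l(t)=\E\varphi_l\I\{\tau\leq t\}$.

\begin{theorem}
Let $X_n$ be given by (\ref{rows}), and let $n-q_n\to\infty$. Then, for every law of $(\tau,\xi)$, both $\sqrt{n/r_n}\,Z_n$ and $\widehat Z_n$ converge weakly to the centered Gaussian process with covariance kernel
\[
K(s,t)=\min\{s,t\}-\sum_l L_l(s)L_l(t).
\]
\end{theorem}

If $d=1$ and $\xi=F^{-1}(\tau)$, the second column of $X_n$ consists of the order statistics of a sample from the distribution function $F$. When the mean is finite, let $GL_F^0(t)=\int_0^t(F^{-1}(s)-\E\xi)\,ds$ be the centered general Lorenz curve.

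\begin{corollary}
Let $\xi=F^{-1}(\tau)$ and $n-q_n\to\infty$. If $0<\Var\xi<\infty$, then $\widehat Z_n$ converges weakly to the centered Gaussian process with kernel
\[
\min\{s,t\}-st-\frac{GL_F^0(s)GL_F^0(t)}{\Var\xi}.
\]
For every other $F$, it converges weakly to the standard Brownian bridge.
\end{corollary}

The theorem of Kovalevskii and Shatalin (2014) is the case $q_n=0$, $0<\Var\xi<\infty$. By conditioning, the vectors $W_{nj}$ may be random, if they are independent of the pairs $(\tau_j,\xi_j)$ and of the noise. One may also add linear functions of $\xi_j$ to them, since this does not change $Q_n$. For example, Corollary 1 with normal $F$ covers i.i.d. Gaussian regressors with any nondegenerate covariance matrix of size $p_n$, ordered by the first coordinate, whenever $n-p_n\to\infty$.

The condition $n-q_n\to\infty$ cannot be weakened. If $n-q_n$ is bounded above along a subsequence, take the additional columns to be indicators of $\min\{q_n,n\}$ different observations. Then boundedly many residuals are nonzero, and $\widehat Z_n$ has uniformly bounded variation along this subsequence. The limit in Theorem 1 has infinite variation.

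We turn to arbitrary matrices $X_n$. Let $\chi_t\in{\bf R}^n$ have coordinates $\min\{1,(nt-i+1)^+\}$, $i=1,\dots,n$. Then
\begin{equation}\label{repr}
\sigma Z_n(t)=\frac{\langle\chi_t,Q_n\eps\rangle}{\sqrt n}=\sum_{i=1}^n\eps_ia_{ni}(t),
\qquad a_{ni}(t)=\frac{(Q_n\chi_t)_i}{\sqrt n}.
\end{equation}
Put $K_n(s,t)=\sum_ia_{ni}(s)a_{ni}(t)$ and $\lambda_n=\max_i\|a_{ni}\|$. Our condition on the design is that, for a nonrandom kernel $K$,
\begin{equation}\label{D}
K_n(s,t)\pto K(s,t)\ \mbox{ for all }s,t\in[0,1],\qquad\lambda_n\pto0,
\end{equation}
where $\pto$ is convergence in probability. Small leverages suffice for its second part, since the Cauchy--Schwarz inequality gives
\begin{equation}\label{lev}
\lambda_n\leq n^{-1/2}+\max_i\sqrt{(H_n)_{ii}}.
\end{equation}
Our condition on the noise is
\begin{equation}\label{T}
\int_1^\infty h(x)\frac{\log x}{x}\,dx<\infty,
\end{equation}
where
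\[
h(x)=\sup_{y\geq x}y^2T(y),\qquad T(y)=\max_v\Prob\{|\eps_1^v|>y\}.
\]

\begin{theorem}
Suppose that (\ref{T}) holds, or that the ranks of $X_n$ are bounded by a constant.

(a) The sequence $\{Z_n\}$ is tight.

(b) Under (\ref{D}), $Z_n$ converges weakly to the centered Gaussian process $Z$ with kernel $K$. If also $r_n/n\pto\kappa$ for a constant $\kappa>0$, then $\widehat Z_n$ converges weakly to $Z/\sqrt\kappa$.

(c) If $M=1$, the noise is not Gaussian and $X_n$ are nonrandom, then (\ref{D}) is also necessary for weak convergence of $Z_n$ to a centered Gaussian process with kernel $K$.
\end{theorem}

With a moment of order greater than 2, part (a) is a routine consequence of Rosenthal's inequality. The point of (\ref{T}) is that it is exact, even for regression against functions of the uniform order statistics $\tau_{1:n}\leq\dots\leq\tau_{n:n}$.

\begin{theorem}
Suppose that (\ref{T}) fails, and let $p_n\to\infty$ arbitrarily slowly. Then there are bounded nonrandom functions $g_{nj}$ such that the design
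\[
X_{ni}=(1,g_{n1}(\tau_{i:n}),\dots,g_{np_n}(\tau_{i:n}))
\]
satisfies (\ref{D}) with $K(s,t)=\min\{s,t\}-st$, and $\max_i(H_n)_{ii}\pto0$, but
\[
\|Z_n\|\pto\infty,\qquad\|\widehat Z_n\|\pto\infty.
\]
\end{theorem}

Thus, for any given $p_n\to\infty$, weak convergence holds for all designs with $p_n$ regressors satisfying (\ref{D}) if and only if the noise satisfies (\ref{T}). In Theorem 3 the finite-dimensional distributions converge to those of the Brownian bridge, yet a test that compares $\|\widehat Z_n\|$ with a fixed critical value rejects the true model with probability tending to one.

Since $x^2T(x)\leq h(x)\leq\sum_v\E(\eps_1^v)^2\I\{|\eps_1^v|>x\}$, Fubini's theorem shows that (\ref{T}) follows from $\max_v\E(\eps_1^v)^2\log^2(1+|\eps_1^v|)<\infty$ and implies $\max_v\E(\eps_1^v)^2\log(1+|\eps_1^v|)<\infty$. If $T(x)\sim x^{-2}\log^{-\alpha}x$, the variance is finite for $\alpha>1$, while (\ref{T}) holds exactly for $\alpha>2$.

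Below, $|x|_\infty=\max_i|x_i|$, and $[t]$ is the integer part of $t$. Constants $C$ depend only on the laws of the families 1) and 2). Constants $C_A$ may depend on further fixed parameters, but not on $n$.

\section{Proof of Theorem 1}

There are five steps. The first two give estimates for the noise and for sums in random order. In the third, we show that combinations of regressors outside ${\cal L}$ do not affect the limit. The fourth deals with finite-dimensional distributions, and the fifth with tightness. The second moment bounds for quadratic forms are standard in models with many regressors (Cattaneo et al., 2018). The use of exchangeability for tightness is also classical (Billingsley, 1968, \S24).

{\bf Step 1.} The chain converges to equilibrium geometrically. So, with $\zeta_i=\I\{V_i=v\}-\pi_v$, we have $|\E\zeta_i\zeta_j|\leq Cc^{|i-j|}$ for some $c<1$. Hence, for nonrandom $b_i$,
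\begin{equation}\label{chain}
\E\Big(\sum_ib_i(\I\{V_i=v\}-\pi_v)\Big)^2\leq C\sum_ib_i^2.
\end{equation}
We also use the elementary bound, for any independent centered $\zeta_i$,
\begin{equation}\label{four}
\E\Big(\sum_i\zeta_i\Big)^4\leq3\Big(\sum_i\E\zeta_i^2\Big)^2+\sum_i\E\zeta_i^4.
\end{equation}

\begin{lemma}
Let vectors $b_n\in{\bf R}^n$ and orthogonal projections $Q_n$ of ranks $r_n$ be independent of the families 1) and 2).

(a) If $|b_n|^2\pto D$ for a constant $D$, and $|b_n|_\infty\pto0$, then $\langle b_n,\eps\rangle$ converges in law to $N(0,\sigma^2D)$.

(b) If $r_n\pto\infty$, then $|Q_n\eps|^2/r_n\pto\sigma^2$ and $|Q_n\eps|_\infty/\sqrt{r_n}\pto0$.
\end{lemma}

{\it Proof.} Passing to almost surely convergent subsequences and conditioning, we may take $b_n$ and $Q_n$ nonrandom.

(a) Given $V$, the summands are independent and centered. Their total variance $\sum_ib_{ni}^2\sigma_{V_i}^2$ tends to $\sigma^2D$ in probability by (\ref{chain}). The Lindeberg sum at level $\alpha$ is at most $|b_n|^2\max_v\E(\eps_1^v)^2\I\{|b_n|_\infty|\eps_1^v|>\alpha\}$, which tends to zero.

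(b) Let $e_i$ be $\eps_i\I\{|\eps_i|\leq A\}$ minus its conditional mean given $V$, and let $s_v^2$ be its conditional variance when $V_i=v$. As $A\to\infty$, we have $s_v^2\to\sigma_v^2$, and $\E((\eps_i-e_i)^2\mid V)\leq\delta_A$ with constants $\delta_A\to0$. So $\E|Q_n(\eps-e)|^2\leq\delta_Ar_n$.

Given $V$, the form $|Q_ne|^2$ has variance at most $C_A\sum_{i,j}(Q_n)_{ij}^2=C_Ar_n$. By (\ref{chain}), its conditional mean is
\[
\sum_i(Q_n)_{ii}s_{V_i}^2=r_n\sum_v\pi_vs_v^2+O_p(\sqrt{r_n}).
\]
By (\ref{four}), $\E|Q_ne|_\infty^4\leq C_A\sum_i(Q_n)_{ii}^2\leq C_Ar_n$. Let $n\to\infty$ and then $A\to\infty$. $\square$

{\bf Step 2.} The next estimate does not depend on the dimension.

\begin{lemma}
Let vectors $x_1,\dots,x_N$ of a Euclidean space satisfy $|\sum_jx_j|\leq A$, $\sum_j|x_j|^2\leq A^2$ and $\max_j|x_j|\leq b$. Let $S_k$ be their partial sums in a uniformly random order. Then, for $0<\delta\leq1/2$,
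\[
\E\max_{|k-l|\leq\delta N}|S_k-S_l|^4\leq C(A^4\delta+A^2b^2).
\]
\end{lemma}

{\it Proof.} Subtracting the average from each $x_j$ changes these increments by at most $\delta A$. So assume that $\sum_jx_j=0$ and $|x_j|\leq2b$. We may also assume that $m=[\delta N]\geq1$. The sequence $S_k/(N-k)$, $k<N$, is a martingale, so Doob's inequality gives $\E\max_{k\leq m}|S_k|^4\leq C\E|S_m|^4$.

By Hoeffding (1963, Theorem 4), the mean of a continuous convex function of a real sample sum is no larger for sampling without replacement than for sampling with replacement. With (\ref{four}), this gives, for every vector $g$,
\[
\E\langle g,S_m\rangle^4\leq3\Big(\frac mN\sum_j\langle g,x_j\rangle^2\Big)^2+\frac mN\sum_j\langle g,x_j\rangle^4.
\]
Averaging over a standard Gaussian $g$ yields
$\E|S_m|^4\leq3(m/N)^2A^4+4(m/N)A^2b^2$.
Finally, divide $\{1,\dots,N\}$ into at most $2N/m$ consecutive blocks of length $m$, the last possibly shorter. The same bound holds for each block, and each increment in question meets at most two blocks. $\square$

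Until the end of Step 4, we list the coordinates of all vectors in the original order $j=1,\dots,n$ of the observations. This does not affect $|\cdot|$ or $|\cdot|_\infty$. We write $Q$ for $Q_n$ in this order. Let $R$ be the projection onto the orthogonal complement of the columns of the matrix with rows $(1,W_{nj})$, and let $\rho$ be its rank. Then $R$ is nonrandom, $QR=Q$, $\rho\to\infty$, and $\rho-d\leq r_n\leq\rho$.

The columns of $R$ sum to zero and have norms at most 1, and their squared norms sum to $\rho$. The vectors $R\chi_{k/n}$ are their partial sums in a uniformly random order. Put
\[
\mu_n(\delta)=\rho^{-1/2}\sup_{|t-s|\leq\delta}|R(\chi_t-\chi_s)|.
\]
Lemma 2 with $A=1$ and $b=\rho^{-1/2}$ gives
\begin{equation}\label{mod}
\limsup_{n\to\infty}\E\mu_n^4(\delta)\leq C\delta,\qquad0<\delta\leq1/4.
\end{equation}

{\bf Step 3.} Fix points $t_1,\dots,t_m\in[0,1]$ and real $c_1,\dots,c_m$. Let $\psi=\sum_kc_k\I\{\tau\leq t_k\}$, let $\varphi$ be the orthogonal projection of $\psi$ onto ${\cal L}$, and put
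\[
D=\E(\psi-\varphi)^2=\sum_{k,l}c_kc_lK(t_k,t_l).
\]
Write $\vec\psi$ and $\vec\varphi$ for the vectors of the $n$ sample values of $\psi$ and $\varphi$, and $\Xi$ for the matrix with rows $\xi_j$. We show that
\begin{equation}\label{lower}
\Prob\{|Q\vec\psi|^2/\rho<D-\delta\}\to0\quad\mbox{for every }\delta>0.
\end{equation}

Deleting a coordinate of $\xi$ that is a.s. an affine function of the others changes neither $Q$ nor ${\cal L}$. So assume that $\alpha+\xi\theta=0$ a.s. only for $(\alpha,\theta)=0$. If no coordinate is left, the terms with $\theta$ below are absent. Put
\[
G_A=\{|\xi|\leq A\},\qquad D_A=\min_{\alpha,\theta}\E(\psi-\alpha-\xi\theta)^2\I\{G_A\}.
\]
The null spaces of the quadratic forms $\E(\alpha+\xi\theta)^2\I\{G_A\}$ decrease in $A$ and have trivial intersection. Hence these forms are positive definite for all $A\geq A_0$, say.

The numbers $D_A$ do not decrease, and their limit $D_\infty$ is at most $D$. Positive definiteness at $A_0$ shows that the minimizers are bounded for $A\geq A_0$. Any limit point $(\alpha,\theta)$ of them, as $A\to\infty$, satisfies $\E(\psi-\alpha-\xi\theta)^2\I\{G_A\}\leq D_\infty$ for every $A$. By monotone convergence, $\alpha+\xi\theta\in{\cal L}$ and $D\leq D_\infty$. Therefore $D_A\to D$.

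Fix $A\geq A_0$. Let $S=\{j\leq n:|\xi_j|>A\}$, and condition on $S$ and on the observations with $j\in S$. Take the vector of ones, $\vec\psi$ and the columns of $\Xi$, and replace their coordinates outside $S$ by zeros. Let $\widetilde R$ be the projection onto the orthogonal complement of these $d+2$ vectors and of the kernel of $R$. It is fixed by the conditioning, and $R-\widetilde R$ is a projection of rank at most $d+2$.

Let $U$ be the matrix whose $j$-th row is zero for $j\in S$ and is $(\psi_j,\xi_j)-\E((\psi,\xi)\mid G_A)$ otherwise. Since $\widetilde R$ annihilates the indicator of the complement of $S$, we have $\widetilde R(\vec\psi,\Xi)=\widetilde RU$. Conditionally, the rows of $U$ outside $S$ are i.i.d., bounded and centered. Denote their covariance matrix by $\Gamma$. Then $U^T\widetilde RU$ has conditional mean $\Gamma\sum_{j\notin S}\widetilde R_{jj}$, and its entries have conditional variances at most $C_A\sum_{j,l}\widetilde R_{jl}^2\leq C_A\rho$. Moreover,
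\[
\sum_{j\notin S}\widetilde R_{jj}=\sum_jR_{jj}\I\{|\xi_j|\leq A\}+O(1)=\rho\,\Prob\{G_A\}+O_p(\sqrt\rho).
\]
So $U^T\widetilde RU/\rho\pto\Prob\{G_A\}\Gamma$. The block of $\Gamma$ corresponding to $\xi$ is nonsingular. By continuity of the Schur complement,
\begin{align*}
\frac{|Q\vec\psi|^2}\rho=\min_\theta\frac{|R(\vec\psi-\Xi\theta)|^2}\rho
&\geq\min_\theta\frac{|\widetilde R(\vec\psi-\Xi\theta)|^2}\rho\\
&\pto\Prob\{G_A\}\min_\theta\Var(\psi-\xi\theta\mid G_A)=D_A.
\end{align*}
Letting $A\to\infty$ proves (\ref{lower}).

{\bf Step 4.} The vector $y=\vec\psi-\vec\varphi$ has i.i.d. coordinates with mean zero and variance $D$. Lemma 1(b), applied with $M=1$ to $y$, gives
\[
|Ry|^2/\rho\pto D,\qquad|Ry|_\infty/\sqrt\rho\pto0;
\]
for $D=0$ this is trivial. Since $\vec\varphi$ lies in the column space of the design, $Q\vec\psi=Qy=QRy$. By Pythagoras' theorem and (\ref{lower}),
\[
0\leq|Ry-Q\vec\psi|^2=|Ry|^2-|Q\vec\psi|^2=o_p(\rho).
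\]
Further, $\vec\psi=\sum_kc_k\chi_{t_{nk}}$, where $t_{nk}=n^{-1}\sum_j\I\{\tau_j\leq t_k\}\pto t_k$. By (\ref{mod}), $|Q(\chi_{t_k}-\chi_{t_{nk}})|=o_p(\sqrt\rho)$. Thus the vector $b_n=\rho^{-1/2}Q\sum_kc_k\chi_{t_k}$ satisfies $|b_n-Ry/\sqrt\rho|\pto0$, whence $|b_n|^2\pto D$ and $|b_n|_\infty\pto0$.

By (\ref{repr}) and Lemma 1(a), $\sqrt{n/\rho}\sum_kc_kZ_n(t_k)$ converges in law to $N(0,D)$. This gives the convergence of finite-dimensional distributions.

{\bf Step 5.} We return to the order of increasing $\tau_j$. Let $N_v=\{i\leq n:V_i=v\}$. Suppose that random vectors $x\in{\bf R}^n$ are such that each family $(x_i,\ i\in N_v)$ is exchangeable given $V$, and
\begin{equation}\label{exch}
|x|=O_p(1),\qquad|x|_\infty\pto0,\qquad\sum_{i\in N_v}x_i=O_p(1)\ \mbox{ for each }v.
\end{equation}
We claim that the polygons $t\mapsto\langle\chi_t,x\rangle$ are tight.

Indeed, $\#N_v\geq\pi_vn/2$ with probability tending to one. On this event, any $2\delta n$ consecutive indices contain at most a fraction $4\delta/\pi_v$ of $N_v$. Apply Lemma 2 conditionally on $V$ and on the unordered collection of the $x_i$, $i\in N_v$. When this collection satisfies the hypotheses of the lemma and $\delta$ is small, the probability that its contribution to some such increment exceeds $\alpha$ in absolute value is at most $C\alpha^{-4}(A^4\delta+A^2b^2)$. Sum over $v$, and let successively $n\to\infty$, $b\to0$, $\delta\to0$ and $A\to\infty$. The claim follows from (\ref{exch}).

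In the present order, $R$ becomes its conjugate $R^*$ by a uniform permutation independent of the noise and of the chain. Take $x=R^*\eps/\sqrt\rho$. Given $V$, the law of $(R^*,\eps)$ is invariant under simultaneous permutations of indices within $N_v$, which gives exchangeability. The first two relations in (\ref{exch}) follow from Lemma 1(b). By symmetry, $\E R^*$ is $\rho/(n-1)$ times the projection onto vectors with zero sum. So, if $u$ is the indicator vector of $N_v$,
\[
\E\big(\langle u,x\rangle^2\mid V\big)\leq C\rho^{-1}\langle u,(\E R^*)u\rangle\leq Cn/(n-1).
\]
This is the third relation, so the polygons $\langle\chi_t,x\rangle$ are tight.

The projection $\Pi=R^*-Q_n$ has rank at most $d$, so $\E|\Pi\eps|^2\leq Cd$. Also $R^*\Pi=\Pi$, and therefore
\[
\sup_{|t-s|\leq\delta}\rho^{-1/2}|\langle\chi_t-\chi_s,\Pi\eps\rangle|\leq\mu_n(\delta)|\Pi\eps|.
\]
By (\ref{mod}), the processes
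$\sigma\sqrt{n/\rho}\,Z_n(t)=\langle\chi_t,x\rangle-\rho^{-1/2}\langle\chi_t,\Pi\eps\rangle$
are tight. Finally, $r_n/\rho\to1$, and $|Q_n\eps|^2/r_n\pto\sigma^2$ by Lemma 1(b). Theorem 1 is proved.

\medskip
{\bf Remark.} Let $M=1$, attach the noise to the unordered observations, and order them in turn by uniform variables $\tau^{(1)},\dots,\tau^{(p)}$, as in Chebunin and Kovalevskii (2021). Each of the $p$ bridges is tight by Theorem 1. Steps 3 and 4 apply unchanged to $\psi=\sum_kc_k\I\{\tau^{(a_k)}\leq t_k\}$. So the bridges converge jointly, with cross-covariances $\Prob\{\tau^{(a)}\leq s,\tau^{(b)}\leq t\}-\sum_lL_l^{(a)}(s)L_l^{(b)}(t)$, where $L_l^{(a)}$ is defined through $\tau^{(a)}$.

\section{Proof of Theorem 2}

Call nonrandom functions $a_1,\dots,a_n$ on $[0,1]$ an {\it admissible family} if
\[
a_i(0)=0,\qquad\sum_i(a_i(t)-a_i(s))^2\leq|t-s|\quad\mbox{for all }s,t.
\]
Given $X_n$, the functions $a_{ni}$ are admissible, because $|\chi_t-\chi_s|^2\leq n|t-s|$. For $[s,s+\delta]\subset[0,1]$, the rescaled family $(a_i(s+\delta t)-a_i(s))/\sqrt\delta$ is again admissible.

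The proof has four steps. In the first three we assume (\ref{T}) and bound $\|\sum_i\eps_ia_i\|$ uniformly over admissible families. The fourth derives the theorem. Step 1 uses the dyadic argument of Rademacher and Menshov, with the doubly exponential blocks known from Tandori's theorem (see Kashin and Saakyan, 1989). Step 2 is the chaining with adaptive truncation of Ossiander (1987) and Andersen et al. (1988).

{\bf Step 1.} Let $\omega_i(J)$ be the oscillation of $a_i$ on an interval $J$, and let $\omega_i=\omega_i([0,1])\leq1$. We omit indices with $\omega_i=0$. For $0<u\leq1$,
\begin{equation}\label{RM}
\sum_i\omega_i^2\I\{\omega_i>u\}\leq C\log^2(e/u).
\end{equation}
To see this, take the least integer $L$ with $2^{-L/2}\leq u/4$, and put $m_i=\max_k|a_i(k2^{-L})|$. Then $\omega_i\leq2m_i+u/2$, so $\omega_i>u$ implies $\omega_i\leq4m_i$. Each interval $[0,k2^{-L})$ is a disjoint union of dyadic intervals, with at most one of each length $1,1/2,\dots,2^{-L}$. Hence
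\[
\sum_im_i^2\leq(L+1)\sum_{l=0}^L\sum_{k=1}^{2^l}\sum_i\big(a_i(k2^{-l})-a_i((k-1)2^{-l})\big)^2\leq(L+1)^2,
\]
and (\ref{RM}) follows.

Put $x_0=1$, $x_m=\exp(2^m)$ for $m\geq1$, and
\[
\Psi(z)=\sum_{m\geq0}4^mh(zx_m),\qquad z\geq1.
\]
The function $h$ is bounded, does not increase, and tends to zero. For $m\geq1$, the integral of $x^{-1}\log x$ over $[x_m,x_{m+1}]$ is $\frac32\,4^m$. So (\ref{T}) is equivalent to $\Psi(1)<\infty$, and then $\Psi(z)\to0$ as $z\to\infty$ by dominated convergence.

Group the indices according to $x_m\leq1/\omega_i<x_{m+1}$, and apply (\ref{RM}) with $u=1/x_{m+1}$ to the $m$-th group. We obtain
\begin{equation}\label{weak}
\sum_iT(z/\omega_i)\leq z^{-2}\sum_i\omega_i^2h(z/\omega_i)\leq Cz^{-2}\Psi(z),\qquad z\geq1.
\end{equation}

{\bf Step 2.} In this step and the next we condition on $V$; all bounds are uniform in $V$. Construct $\eps_i'$ from the same chain and an independent copy of the family 1). The variables $\eta_i=(\eps_i-\eps_i')/2$ are independent and symmetric, and $\Prob\{|\eta_i|>y\}\leq2T(y)$. We show that $S=\sum_i\eta_ia_i$ satisfies
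\begin{equation}\label{mean}
\E\|S\|\leq C.
\end{equation}

Apply (\ref{weak}) to the family rescaled from an interval $J$ of length $\delta$, and integrate over $z\geq1$. This gives
\begin{equation}\label{big}
\sum_i\E|\eta_i|\omega_i(J)\I\{|\eta_i|\omega_i(J)>\sqrt\delta\}\leq C\sqrt\delta.
\end{equation}
For $t\in[0,1)$, let $J_l=[t_l,t_l+2^{-l})$ be the dyadic interval containing $t$, so that $t_0=0$. Put
\[
\ell_i=\ell_i(t)=\min\{l\geq0:\ |\eta_i|\omega_i(J_l)>2^{-l/2}\},\qquad\min\emptyset=\infty,
\]
and
\[
A_l(t)=\sum_i\eta_i(a_i(t_l)-a_i(t_{l-1}))\I\{\ell_i\geq l\},\quad
B_l(t)=\sum_i|\eta_i|\omega_i(J_l)\I\{\ell_i=l\}.
\]
Telescoping each $a_i$ up to level $\ell_i$, and using continuity when $\ell_i=\infty$, we get
\[
|S(t)|\leq B_0(t)+\sum_{l\geq1}\big(|A_l(t)|+B_l(t)\big).
\]
Both $A_l(t)$ and $B_l(t)$ depend on $t$ only through $J_l$. By (\ref{big}), $\E B_l(t)\leq C2^{-l/2}$ for all $l\geq0$.

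Let $l\geq1$. If $\ell_i\geq l$, then $|\eta_i|\omega_i(J_{l-1})\leq2^{-(l-1)/2}$. So all summands of $A_l(t)$ and $B_l(t)$ are bounded in absolute value by $2^{-(l-1)/2}$. The summands of $A_l(t)$ are independent and symmetric, and their total variance is at most $C2^{-l}$ by admissibility. The summands of $B_l(t)$ are independent and nonnegative, so their total variance is at most $2^{-(l-1)/2}\E B_l(t)\leq C2^{-l}$. By (\ref{four}),
\[
\E A_l^4(t)+\E B_l^4(t)\leq C2^{-2l}.
\]
There are $2^l$ choices of $J_l$, so $\E\sup_t(|A_l(t)|+B_l(t))\leq C2^{-l/4}$. Summation over $l$ proves (\ref{mean}).

{\bf Step 3.} Let $u(z)=\Prob\{\|S\|>z\}$. The Hoffmann-J{\o}rgensen inequality for sums of independent symmetric random vectors (Ledoux and Talagrand, 1991, Proposition 6.7) states that
\[
u(3z)\leq4u^2(z)+\Prob\{\max_i\|\eta_ia_i\|>z\}.
\]
For $z\geq1$, the last term is at most $Cz^{-2}\Psi(z)$ by (\ref{weak}). Starting from $u(z)\leq C/z$, we obtain first $u(3z)\leq Cz^{-2}$ and then $u(9z)\leq Cz^{-4}+Cz^{-2}\Psi(z)$.

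By Jensen's inequality and (\ref{mean}), $\E\|\sum_i\eps_i'a_i\|\leq2\E\|S\|\leq C_0$ for a constant $C_0$. So this norm is at most $2C_0$ with probability at least $1/2$, and independence gives $\Prob\{\|\sum_i\eps_ia_i\|>2z+2C_0\}\leq2u(z)$. Consequently,
\begin{equation}\label{tail}
\Prob\Big\{\Big\|\sum_i\eps_ia_i\Big\|>z\Big\}\leq\frac{\gamma(z)}{z^2},\qquad\lim_{z\to\infty}\gamma(z)=0,
\end{equation}
with one function $\gamma$ for all $n$ and all admissible families.

{\bf Step 4.} (a) Under (\ref{T}), condition on $X_n$ and apply (\ref{tail}) to the rescaled family. For $\alpha>0$ and $[s,s+\delta]\subset[0,1]$,
\[
\frac1\delta\Prob\Big\{\sup_{s\leq t\leq s+\delta}|Z_n(t)-Z_n(s)|>\alpha\Big\}\leq\frac{\gamma(\sigma\alpha/\sqrt\delta)}{\sigma^2\alpha^2}.
\]
The right side does not depend on $n$ or $s$, and tends to zero with $\delta$. Tightness follows from Theorem 8.3 of Billingsley (1968).

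If instead the ranks are bounded, write $Q_n\eps=\eps-H_n\eps$. The claim in Step 5 of Section 2 applies to $x=\eps/\sqrt n$. For the other term,
\[
n^{-1/2}|\langle\chi_t-\chi_s,H_n\eps\rangle|\leq|t-s|^{1/2}|H_n\eps|,
\]
and $\E|H_n\eps|^2$ is bounded. So $\{Z_n\}$ is again tight.

(b) By (\ref{D}), Lemma 1(a) applies to $b_{ni}=\sum_kc_ka_{ni}(t_k)$ and gives the convergence of finite-dimensional distributions. This does not use (\ref{T}). Together with (a), it proves the statement on $Z_n$. The statement on $\widehat Z_n$ follows from Lemma 1(b).

(c) By the truncation in Lemma 1, $\sigma Z_n(t)$ is the sum of a variable with fourth moment at most $C_A$ and a variable with second moment at most $\delta_A$. So $Z_n^2(t)$ are uniformly integrable, and weak convergence implies $K_n(s,t)=\E Z_n(s)Z_n(t)\to K(s,t)$.

If $\lambda_n\not\to0$, then $a_{ni_n}(t_n)\to c\neq0$ and $t_n\to t$ along a subsequence. The variable $\sigma Z_n(t_n)$ has a normal, possibly degenerate, limit law. It is the sum of $\eps_{i_n}a_{ni_n}(t_n)$ and an independent variable with bounded variance. So the law of $c\eps_1$ is a convolution factor of a normal law. By Cram\'er's theorem it is normal, a contradiction. Theorem 2 is proved.

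\section{Proof of Theorem 3}

The proof has four steps. In the first three, an integer $k\geq1$ is fixed, and the constants $C$ do not depend on it. We construct an orthonormal system whose primitives have high narrow peaks, turn it into a design, and show that $\|Z_n\|$ is at least of order $k$ with high probability. In the last step $k$ grows with $n$.

{\bf Step 1.} Since (\ref{T}) fails, $\Psi(1)=\infty$. Let $u_m$ be the supremum of $y^2T(y)$ over $[x_m,x_{m+1}]$. From $h(x_m)\leq\sum_{l\geq m}u_l$ we get $\sum_m4^mu_m=\infty$. For each $m\geq1$, choose a point $y$ of this interval with $y^2T(y)\geq u_m/2$; it satisfies $\log^2y\geq4^m$. Keep either the even or the odd $m$, and renumber the points. We obtain a state $v$ and a sequence $y_m\to\infty$ such that
\begin{equation}\label{div}
y_{m+1}\geq y_m^2,\qquad\sum_my_m^2\log^2y_m\,\Prob\{|\eps_1^v|>y_m\}=\infty.
\end{equation}
Let $\zeta=\eps_1^v-\eps_2^v$. For large $m$, $\Prob\{|\zeta|>y_m/2\}\geq\frac12\Prob\{|\eps_1^v|>y_m\}$.

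Put
\[
N_m=\Big[\Big(\frac{y_m\log y_m}{36k^2}\Big)^2\Big],\qquad l_m=[y_m^{3/2}],\qquad
E_m=\{l_m+1,\dots,l_m+N_m\}.
\]
Choose $m_0$ such that $l_{m_0}\geq k$ and, for $m\geq m_0$, the sets $E_m$ are disjoint and $\sum_{l\in E_m}1/l\geq\frac12\log y_m$. For $m\geq m_0$ and $0\leq j<N_m$, define
\[
f_{mj}(t)=\sqrt{\frac2{N_m}}\sum_{l\in E_m}\sin2\pi l\Big(t-\frac j{N_m}\Big),\qquad
F_{mj}(t)=\int_0^tf_{mj}(s)\,ds.
\]
The functions $f_{mj}$ have zero integrals and are orthonormal in $L_2[0,1]$. Indeed, different $m$ use different frequencies, and $N_m^{-1}\sum_{l\in E_m}\cos(2\pi l(j-j')/N_m)=\I\{j=j'\}$. Further,
\[
2\|F_{mj}\|\geq\int_0^1F_{mj}(t)\,dt-F_{mj}\Big(\frac j{N_m}\Big)
=\sqrt{\frac2{N_m}}\sum_{l\in E_m}\frac1{2\pi l}\geq\frac{\log y_m}{9\sqrt{N_m}}.
\]
So $\|F_{mj}\|\geq2k^2/y_m$, and (\ref{div}) gives $\sum_{m,j}\Prob\{|\zeta|\,\|F_{mj}\|>k^2\}=\infty$.

Apply Bessel's inequality to the part of the Fourier series of the indicator of $[0,t]$ with frequencies above $l_{m_0}$. It gives
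\[
\sum_{m,j}F_{mj}^2(t)\leq\sum_{l>l_{m_0}}\frac2{\pi^2l^2}\leq\frac1k.
\]
Hence we can select finitely many of these functions, $f_1,\dots,f_N$ with $N=N(k)$, whose primitives satisfy
\begin{equation}\label{system}
\sup_t\sum_{j=1}^NF_j^2(t)\leq\frac1k,\qquad\sum_{j=1}^N\beta_j\geq k,\quad\mbox{where }\beta_j=\Prob\{|\zeta|\,\|F_j\|>k^2\}.
\end{equation}

{\bf Step 2.} For $n\geq N$ and $1\leq j\leq N$, put $J_{nj}=((j-1)/n,j/n]$ and
\[
g_{nj}(x)=f_j(x)+\frac{\sqrt n}k\,\I\{x\in J_{nj}\}.
\]
Let $\nu_j$ be the number of points $\tau_1,\dots,\tau_n$ in $J_{nj}$, and let $d_j=1+\nu_j/k^2$. As $n\to\infty$, the variables $\nu_1,\dots,\nu_N$ converge jointly in law to independent Poisson variables with mean 1.

Denote the columns of $X_n/\sqrt n$ by $w_0,w_1,\dots,w_N$. The coordinates of $w_0$ equal $n^{-1/2}$, and for $j\geq1$,
\begin{equation}\label{coord}
(w_j)_i=k^{-1}\I\{\tau_{i:n}\in J_{nj}\}+O(n^{-1/2})
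\end{equation}
uniformly in $i$. By the law of large numbers, the Gram matrix of these columns is ${\rm diag}(1,d_1,\dots,d_N)+o_p(1)$. The functions $f_j$ are continuous and $\max_i|\tau_{i:n}-i/n|\pto0$, so $\langle w_j,\chi_t\rangle/\sqrt n=F_j(t)+o_p(1)$ uniformly in $t$. Therefore
\begin{equation}\label{proj}
\sup_t\Big|\frac{H_n\chi_t}{\sqrt n}-tw_0-\sum_{j=1}^N\frac{F_j(t)}{d_j}w_j\Big|\pto0.
\end{equation}
It follows that $K_n(s,t)=\min\{s,t\}-st-\sum_jF_j(s)F_j(t)/d_j+o_p(1)$ uniformly in $s,t$. Also, $(H_n)_{ii}\leq(1+o_p(1))\sum_j(w_j)_i^2$ uniformly in $i$. By (\ref{system}) and (\ref{coord}),
\begin{equation}\label{good}
\begin{split}
\sup_{s,t}|K_n(s,t)-\min\{s,t\}+st|&\leq k^{-1}+o_p(1),\\
\max_i(H_n)_{ii}&\leq k^{-2}+o_p(1).
\end{split}
\end{equation}

If $\nu_j=1$ and $\tau_{i:n}\in J_{nj}$, then (\ref{coord}) and (\ref{proj}) give
\[
a_{ni}(t)=-\frac{F_j(t)}{k(1+k^{-2})}+o_p(1)
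\]
uniformly in $t$. So, with probability tending to one, $\|a_{ni}\|\geq\|F_j\|/(3k)$ for all such pairs $(i,j)$.

{\bf Step 3.} Put $b_i=\Prob\{|\zeta|\,\|a_{ni}\|>k/3\mid X_n\}$ and $\Lambda=\sum_ib_i$. By Step 2, $\Lambda\geq\sum_j\beta_j\I\{\nu_j=1\}$ with probability tending to one. In the Poisson limit, the last sum has mean $e^{-1}\sum_j\beta_j$ and variance at most $\sum_j\beta_j$. By (\ref{system}) and Chebyshev's inequality,
\[
\limsup_{n\to\infty}\Prob\{\Lambda<k/4\}\leq C/k.
\]

Take $\eps_i'$ as in Section 3, and let $Z_n'$ be the polygon built from them and the same design. Let $B$ be the number of indices $i$ with $V_i=v$ and $|\eps_i-\eps_i'|\,\|a_{ni}\|>k/3$. Given $X_n$ and $V$, it is a sum of independent indicators with total mean $\sum_ib_i\I\{V_i=v\}$. By (\ref{chain}), $\E((B-\pi_v\Lambda)^2\mid X_n)\leq C\Lambda$. Hence
\begin{equation}\label{many}
\limsup_{n\to\infty}\Prob\{B<\pi_vk/8\}\leq C/k.
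\end{equation}

We use the Littlewood--Offord inequality of Kleitman (1970), in its form for normed spaces (Bollob\'as, 1986, \S4). It states that, if $m\geq1$ vectors $z_i$ have norms greater than $y$, then any closed ball of radius $y$ contains $\sum_i\pm z_i$ for at most $\binom m{[m/2]}\leq2^m/\sqrt m$ choices of signs.

Condition on $X_n$, $V$, all $|\eps_i-\eps_i'|$, and the signs of the differences not counted in $B$. The remaining $B$ signs in $\sigma(Z_n-Z_n')=\sum_i(\eps_i-\eps_i')a_{ni}$ are independent and symmetric. So the conditional probability of $\sigma\|Z_n-Z_n'\|\leq k/3$ is at most $B^{-1/2}$ when $B\geq1$. Given $X_n$ and $V$, the polygons $Z_n$ and $Z_n'$ are i.i.d. By Jensen's inequality and (\ref{many}),
\begin{equation}\label{large}
\limsup_{n\to\infty}\big(\Prob\{\sigma\|Z_n\|\leq k/6\}\big)^2
\leq\limsup_{n\to\infty}\Prob\{\sigma\|Z_n-Z_n'\|\leq k/3\}\leq\frac C{\sqrt k}.
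\end{equation}

{\bf Step 4.} By (\ref{good}) and (\ref{large}), there are $n_1<n_2<\dots$ such that, for $n\geq n_k$, the $k$-th design has the following properties. First, $N(k)\leq\min\{p_n,n\}$. Second, both left sides in (\ref{good}) are at most $2/k$ with probability at least $1-1/k$. Third, $\Prob\{\sigma\|Z_n\|\leq k/6\}\leq Ck^{-1/4}$.

Use the $k$-th design for $n_k\leq n<n_{k+1}$, and set all remaining $g_{nj}$ equal to zero. Then $\max_i(H_n)_{ii}\pto0$ and $\|Z_n\|\pto\infty$. In view of (\ref{lev}), condition (\ref{D}) holds with $K(s,t)=\min\{s,t\}-st$. Finally, $1-r_n/n\leq\max_i(H_n)_{ii}\pto0$, so Lemma 1(b) gives $\|\widehat Z_n\|\pto\infty$. Theorem 3 is proved.

\bigskip
\footnotesize

{\sc Andersen, N. T., Gin\'e, E., Ossiander, M., Zinn, J.}, 1988. The central limit theorem and the law of iterated logarithm for empirical processes under local conditions. Probab. Theory Related Fields 77, 271--305.

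{\sc Billingsley, P.}, 1968. Convergence of Probability Measures. New York: Wiley.

{\sc Bischoff, W.}, 1998. A functional central limit theorem for regression models. Ann. Statist. 26, 1398--1410.

{\sc Bollob\'as, B.}, 1986. Combinatorics. Cambridge University Press.

{\sc Brown, R. L., Durbin, J., Evans, J. M.}, 1975. Techniques for testing the constancy of regression relationships over time. J. R. Statist. Soc. B 37, 149--192.

{\sc Cattaneo, M. D., Jansson, M., Newey, W. K.}, 2018. Alternative asymptotics and the partially linear model with many regressors. Econometric Theory 34, 277--301.

{\sc Chebunin, M., Kovalevskii, A.}, 2021. Asymptotics of sums of regression residuals under multiple ordering of regressors. arXiv:2012.15526.

{\sc Hoeffding, W.}, 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13--30.

{\sc Hu, Y., Li, H., Xia, X.}, 2026. Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

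{\sc Kashin, B. S., Saakyan, A. A.}, 1989. Orthogonal Series. Providence: American Mathematical Society.

{\sc Kleitman, D. J.}, 1970. On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. Adv. Math. 5, 155--157.

{\sc Kovalevskii, A.}, 2020. Asymptotics of an empirical bridge of regression on induced order statistics. Siberian Electronic Mathematical Reports 17, 954--963.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a sequence of partial sums of residuals of a simple regression against order statistics with Markov-modulated noise. arXiv:1403.4332.

{\sc Kovalevskii, A., Shatalin, E.}, 2016. A limit process for a sequence of partial sums of residuals of a simple regression on order statistics. Probab. Math. Statist. 36, 113--120.

{\sc Ledoux, M., Talagrand, M.}, 1991. Probability in Banach Spaces. Berlin: Springer.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial sums of regression residuals. Ann. Probab. 6, 695--698.

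{\sc Ossiander, M.}, 1987. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab. 15, 897--919.

{\sc Peterlin, J.}, 2026. Asymptotic calibration of projected residual processes in multilevel linear mixed models. arXiv:2611.40802.

{\sc Stute, W.}, 1997. Nonparametric model checks for regression. Ann. Statist. 25, 613--641.

\end{document}
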